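# Minimax Estimation of the $L_1$ Distance and the Entropy with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators that read $n$ i.i.d. samples from an alphabet of size $S$ in $r$ passes and keep $B$ bits of memory. Once $B$ exceeds a fixed power of $\ln(nS)$, the minimax squared error for $\|P-Q\|_1$ is of order $1\wedge S/(n\ln(rB\wedge S))$, whether $Q$ is unknown or known to be uniform. The effective sample size enlargement in this problem is therefore the logarithm of the memory. For the Shannon entropy, the one-pass sample complexity at accuracy $\epsilon$ is $S/(\epsilon\ln B)+S/(B\epsilon^2)$, with the first term tight up to constants and the second up to logarithms. Hence sample-optimal entropy estimation needs $S^{\Omega(1)}$ bits, which answers a question of Acharya, Bhadane, Indyk and Sun. The bound also proves, up to a factor $\ln(S/\epsilon)$, a conjecture of Aliakbarpour, McGregor, Nelson and Waingarten on estimation in constant space. The main tool is a correlation inequality that turns moment matching into lower bounds for streaming algorithms.

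## I. Introduction

### A. Problem formulation

Let $\mathcal M_S$ be the set of distributions on $S\ge2$ symbols. The functionals
$$\|P-Q\|_1=\sum_i|p_i-q_i|,\qquad H(P)=-\sum_ip_i\ln p_i$$
can be estimated from $S/\ln S$ samples, which is too few to learn $P$ [2]. When $\ln n\asymp\ln S$ and $n\gtrsim S/\ln S$, Jiao, Han and Weissman [1] showed that the minimax squared error for the $L_1$ distance is of order $S/(n\ln n)$. The plug-in estimator needs $n\ln n$ samples to do as well. The same *effective sample size enlargement* occurs for the entropy [3], [4].

These estimators store the histogram of the sample. On the large alphabets for which they are designed, the histogram may be the expensive part. We ask how much of the enlargement survives without it.

An *$(r,B)$-estimator* has a state in $\{0,1\}^B$ and reads the $n$ observations in order, $r$ times. Each new state is an arbitrary function of the old state, the current observation, its position, the pass number and fresh random bits. The output is a function of the last state. Taking infima over such estimators, define
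$$R_U=\inf_{\hat L}\sup_{P}\mathbb E(\hat L-\|P-U\|_1)^2,\qquad R_L=\inf_{\hat L}\sup_{P,Q}\mathbb E(\hat L-\|P-Q\|_1)^2,$$
$$R_H=\inf_{\hat H}\sup_P\mathbb E(\hat H-H(P))^2 .$$
Here $U$ is uniform and the suprema are over $\mathcal M_S$. The observations are drawn from $P\times Q$ for $R_L$, and from $P$ otherwise. Our lower bounds also allow an unlimited random tape that can be reread at no cost.

### B. The approximation-based method under a memory constraint

Tradeoffs between samples and memory for properties of distributions were studied in [9], [10], and [12] is a survey. Uniformity and closeness testing are treated in [7], [8], and entropy estimation from unlimited samples in [11].

Acharya *et al.* [5] estimated the entropy with $O(1)$ words of memory and a sample size linear in $S$. They asked whether the optimal sample size can be reached with polylogarithmic, or at least strictly sublinear, memory, and they asked for a lower bound. Aliakbarpour *et al.* [6] reduced the sample size in constant space to $(S/\epsilon^2)\,\mathrm{polylog}(1/\epsilon)$ and conjectured that this is optimal up to $\mathrm{polylog}(1/\epsilon)$ factors. To our knowledge, no earlier result excludes estimating either functional to fixed accuracy from $O(S/\ln S)$ samples with polylogarithmic memory.

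We prove three things.

1. The minimax rate for the $L_1$ distance is $1\wedge S/(n\ln(rB\wedge S))$, up to universal constants (Theorem 3).
2. The entropy obeys the corresponding logarithmic law, together with a second tradeoff that governs high accuracy (Theorems 4 and 5). This answers the questions of [5] and proves the conjecture of [6] up to one logarithmic factor.
3. Matching $O(\ln(rB))$ moments suffices to make two priors indistinguishable to every $(r,B)$-estimator, however large the alphabet is (Lemma 3). This statement involves no particular functional. The unconstrained lower bounds in [1], [3], [4] match order $\ln S$ moments.

Several ingredients come from earlier work. Data-dependent approximation intervals and unbiased polynomial estimates are taken from [1], and the moment-matching framework from [1], [4]. Our estimator uses multilevel Monte Carlo [15]. The lower bound in [7] already uses the fact that a small state says little about the next sample. Lemma 5 adapts the shift to independence of Hadar *et al.* [13] and is in the spirit of the Fisher information bounds of [14].

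Section II treats the $L_1$ distance and Section III the entropy. Section IV compares other approaches. Auxiliary facts are in Appendix A, the theorems are proved in Appendix B, and the lemmas in Appendix C.

*Notation:* The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide universal constants. We write $\wedge,\vee$ for minimum and maximum, $\nabla h(x)=h(x+1)-h(x)$, and
$$B_*=rB\wedge S .$$
The polynomials of degree at most $K$ form $\mathsf{poly}_K$. The Poisson law with mean $\lambda$ is $\mathsf{Poi}_\lambda$. For a signed measure $\sigma$, $\|\sigma\|$ is the total mass of $|\sigma|$.

## II. Estimation of the $L_1$ Distance

### A. Construction of the optimal estimator

We first need estimators for a single symbol whose degree is not tied to the sample size. Part (b) is used in Section III.

**Lemma 1.** *There is a universal $C_*$ such that the following holds for every integer $K\ge3$.*

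*(a) There is a function $\ell_K$ of independent variables $Y_1,Y_1'\sim\mathsf{Poi}_{\lambda_1}$ and $Y_2,Y_2'\sim\mathsf{Poi}_{\lambda_2}$ such that, for all $\lambda_1,\lambda_2\ge0$ and $\lambda=\lambda_1+\lambda_2$,*
$$\big|\mathbb E\ell_K-|\lambda_1-\lambda_2|\big|\lesssim\sqrt{\lambda/K}+1/K,\qquad \mathbb E(\ell_K-|\lambda_1-\lambda_2|)^2\le C_*^K(\lambda+1).$$

*(b) There is a function $e_K$ of independent $Y,Y'\sim\mathsf{Poi}_\lambda$ such that, for all $\lambda\ge0$,*
$$|\mathbb Ee_K-\lambda\ln\lambda|\lesssim1/K,\qquad \mathbb E(e_K-\lambda\ln\lambda)^2\lesssim\lambda\ln^2(\lambda+K)+C_*^K .$$

*On arguments at most $n$, both functions are bounded by $(n+K)^{O(K)}$.*

Applying $\ell_K$ to a few random symbols and rescaling would miss the heavy symbols. We instead subsample the *differences* between estimates at successive sample sizes, which are small for every symbol.

Let $n\ge8$, and let $n_0=2^J\in(n/8,n/4]$. Write $\phi(p,q)=|p-q|$, and set
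$$k=\left\lfloor\frac{B}{C_0\ln^2(nS)}\right\rfloor,\qquad K=3\vee\lfloor c\ln B_*\rfloor,$$
where $C_0$ is a large constant and $c$ is small enough that $C_*^K\lesssim B_*^{1/5}$.

**Estimator Construction 1.** One pass consists of the following steps.

1. Cut the stream into $n_0$ consecutive *slots* with independent $\mathsf{Poi}_2$ lengths. Keep one coordinate of each observed pair, chosen by a fair coin. Symbol $i$ then has independent counts $\mathsf{Poi}_{p_i}$ and $\mathsf{Poi}_{q_i}$ in each slot.
2. For a group $\mathcal E$ of slots, let $\phi_i(\mathcal E)$ be $\phi$ evaluated at the average counts of $i$ per slot. Let $\hat\phi_i=\ell_K/(n_0/2)$, with $\ell_K$ evaluated at the counts of $i$ in the two halves of the $n_0$ slots.
3. For $0\le j\le J$, the *epochs* of level $j$ are the consecutive groups of $2^j$ slots. Level $J+1$ has one epoch, containing all the slots. For an epoch $\mathcal E$ of level $j$, put
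$$D_i=\begin{cases}\phi_i(\mathcal E),&j=0,\\ \phi_i(\mathcal E)-\phi_i(\text{first half of }\mathcal E),&1\le j\le J,\\ \hat\phi_i-\phi_i(\mathcal E),&j=J+1.\end{cases}$$
4. Run the levels in parallel. At the start of each epoch draw $k$ independent uniform symbols $i_1,\dots,i_k$ and count only those. At its end compute $(S/k)\sum_lD_{i_l}$. Average these values within each level and add the levels.

Average over $r\wedge S$ passes, each with fresh random bits, and clip the result to the range of the functional. If $S\le k$, count every symbol instead and clip $\sum_i\hat\phi_i$. If the slots ever require more than $n$ observations, output $0$.

**Theorem 1.** *There is a universal $C$ such that $B\ge C\ln^5(nS)$ implies*
$$R_U\vee R_L\lesssim1\wedge\frac{S}{n\ln B_*}.$$

### B. Minimax lower bound

Let $N_1(t),\dots,N_S(t)$ be independent Poisson processes with rates $\lambda_1,\dots,\lambda_S$, and write $N_i=N_i(1)$. The labels of the successive arrivals are i.i.d. with probabilities $\lambda_i/\sum_j\lambda_j$.

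A *$W$-state automaton* starts in a fixed state and moves from state $m$ to a state $m\cdot i$ when symbol $i$ arrives. Its state at time $t$ is $M_t$. An *$r$-pass automaton* consists of $r$ such automata, each reading the arrivals in $[0,1]$, where each initial state is a function of the preceding final state.

**Lemma 2.** *Suppose that the functions $h_i$ satisfy*
$$\mathbb Eh_i(N_i)=\mathbb E[N_ih_i(N_i)]=0,\qquad\sup_x|\nabla h_i(x)|\le(\lambda_i\vee1)^{-1/2}.$$
*Let $\Xi=\sum_ih_i(N_i)$, and let $M$ be the final state of a $W$-state automaton.*

*(a) For one pass, $\mathbb E\big(\mathbb E[\Xi\mid M]\big)^2\le2\ln W$.*

*(b) For $r$ passes, $\mathbb E\big|\mathbb E[\Xi\mid M]\big|\le5r\ln W$.*

**Remark 1.** The variance of $\Xi$ can be of order $S$, and the single bit $\mathrm{sign}(\Xi)$ then explains a constant fraction of it. Lemma 2 therefore depends on the state being small throughout the stream. The condition $\mathbb E[N_ih_i(N_i)]=0$ cannot be dropped, since one counter computes $\sum_iN_i$.

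The next lemma converts Lemma 2 into a statement about priors.

**Lemma 3.** *Let $L\ge1$ be an integer, let $\lambda\ge1/L$, and put $\mathcal J=\{u\ge0:|\sqrt u-\sqrt\lambda|\le\sqrt L\}$. Let $\sigma\ne0$ be a signed measure on $\mathcal J$ such that*
$$\int R\,d\sigma=0\quad(R\in\mathsf{poly}_{256L}),\qquad\|\sigma\|\le1,\qquad\int|u-\lambda|\,d|\sigma|\le\lambda\wedge\sqrt\lambda. \tag{1}$$
*Then there are probability measures $\mu_0,\mu_1$ on $[0,\infty)$ with mean $\lambda$, fourth central moments $O(L^6\lambda^2)$ and $\mu_1-\mu_0=\sigma/4$, which have the following property.*

*Draw the rates of a given set of symbols i.i.d. from $\mu_0$, or i.i.d. from $\mu_1$, and keep the other rates fixed. For every $r$-pass $W$-state automaton, the two laws of the final state are within total variation distance $O\big((r\ln W\wedge S)e^{-L}\big)$.*

**Lemma 4.** *(a) For every $\lambda\ge1/L$, some $\sigma$ on $\mathcal J$ satisfies (1) and $\int|u-\lambda|\,d\sigma\gtrsim\sqrt{\lambda/L}$.*

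*(b) For $\lambda=1/L$, some $\sigma$ on $\mathcal J$ satisfies (1) and $\int u\ln u\,d\sigma\gtrsim1/L$.*

**Theorem 2.** *If $B\ge2\vee\ln(nS)$, then*
$$R_U\wedge R_L\gtrsim1\wedge\frac{S}{n\ln B_*}.$$

Theorems 1 and 2 together give the minimax rate.

**Theorem 3.** *For all $S\ge2$, $n\ge1$, $r\ge1$ and $B\ge C\ln^5(nS)$,*
$$R_U\asymp R_L\asymp1\wedge\frac{S}{n\ln(rB\wedge S)} .$$

At a small fixed accuracy, polylogarithmically many bits and passes thus require order $S/\ln\ln S$ samples. The sample size $O(S/\ln S)$ is attainable exactly when $rB\ge S^{\Omega(1)}$.

## III. Estimation of the Entropy

### A. Construction of the estimator

Use Construction 1 with $r=1$ and $\phi(p)=-p\ln p$. There is no second stream, so the fair coin keeps or discards each observation. Take
$$\hat\phi_i=\frac{Y\ln(n_0/2)-e_K(Y,Y')}{n_0/2},$$
where $Y,Y'$ are the counts of $i$ in the two halves of the slots.

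**Theorem 4.** *If $r=1$ and $C\ln^5(nS)\le B\le S$, then*
$$R_H\lesssim\frac{S^2}{(n\ln B)^2}+\frac{S\ln^6(nS)}{nB}.$$

### B. Minimax lower bound

The first term is matched through Lemma 3. The second term dominates for long streams, in which an algorithm has time to examine many groups of symbols in turn. The next lemma shows that information then accumulates at only $O(B)$ units per $S$ observations.

**Lemma 5.** *Let $\theta$ be uniform on $\{-1,1\}^S$, and let $\lambda_i=1+v\theta_i$ with $v\in[1/4,1/2]$. Run a $W$-state automaton up to an integer time $T$. The Fisher information about $v$ in $(\theta,M_1,\dots,M_T)$ is $O(T\ln W)$.*

**Theorem 5.** *Let $B\ge2\vee\ln(nS)$. Then*
$$R_H\gtrsim1\wedge\frac{S^2}{(n\ln B_*)^2}\quad\text{for every }r,\qquad R_H\gtrsim1\wedge\frac{S}{nB}\quad\text{for }r=1 .$$

Solving Theorems 4 and 5 for $n$ gives the sample complexity.

**Corollary 1.** *There are universal $\epsilon_0,C'>0$ with the following property. For $1/S\le\epsilon\le\epsilon_0$ and $C'\ln^5S\le B\le S$, the least $n$ at which one pass achieves $R_H\le\epsilon^2$ satisfies*
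$$\frac{S}{\epsilon\ln B}+\frac{S}{B\epsilon^2}\ \lesssim\ n\ \lesssim\ \frac{S}{\epsilon\ln B}+\frac{S\ln^6S}{B\epsilon^2}.$$

**Remark 2.** At fixed accuracy, $S^\alpha$ bits give the optimal order $S/\ln S$ for every $\alpha>0$, and $S^{o(1)}$ bits do not. This answers the questions of [5].

Constant space in [6] means $B=O(\ln(S/\epsilon))$. Theorem 5 then gives $n\gtrsim S/(\epsilon^2\ln(S/\epsilon))$. This is the conjectured bound whenever $\ln S\le\mathrm{polylog}(1/\epsilon)$. Our lower bounds are proved in probability, so they also apply when accuracy $\epsilon$ is required only with probability $2/3$.

## IV. Comparison with Other Approaches

### A. Reduction from testing

An estimator of $\|P-U\|_1$ is also a uniformity test. However, the sample size needed for testing decreases polynomially in $B$ until it reaches its unconstrained value [7], [8]. No reduction from testing can therefore give a bound that decreases as $1/\ln B$.

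### B. Sketching the plug-in estimator

Stable sketches [19] approximate the $L_1$ distance between empirical distributions in small space. They inherit the squared bias of the plug-in estimator, which is of order $S/n$ for $n\gtrsim S$ [1]. By Theorem 3, one pass can improve on this by a factor of order $\ln(B\wedge S)$ and no more.

### C. Limits of the present results

The upper bounds require $B\gtrsim\ln^5(nS)$, while the lower bounds require only $B\ge2\vee\ln(nS)$. The second entropy term is determined for one pass and up to a power of $\ln(nS)$. Among known distributions $Q$, we have treated only the uniform one.

## Appendix A. Auxiliary Lemmas

**Lemma 6.** *Let $R\in\mathsf{poly}_K$ satisfy $|R|\le1$ on $[a,b]$.*

*(a) (Bernstein and Markov [16, Ch. 4].) On $[a,b]$,*
$$|R'(x)|\le\frac{K}{\sqrt{(x-a)(b-x)}}\wedge\frac{2K^2}{b-a}.$$

*(b) ([1, Appendix A], applied to $R(z^2)$.) If $[a,b]=[0,1]$, the coefficients of $R$ are at most $6^K$ in absolute value.*

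*(c) ([17, Thms. 2.1.1 and 7.2.1].) If $K\ge3$ and $f\in C[a,b]\cap C^2(a,b)$, the uniform distance from $f$ to $\mathsf{poly}_K$ is $O\big(K^{-2}\sup_x(x-a)(b-x)|f''(x)|\big)$.*

**Lemma 7.** *(a) If $Y\sim\mathsf{Poi}_\lambda$, then $\mathbb P(|\sqrt Y-\sqrt\lambda|>u)\le2e^{-u^2}$.*

*(b) ([1, Appendix B].) Suppose that two probability measures on $[a-w,a+w]\subset[0,\infty)$ have equal moments up to order $d$, where $d+1\ge(2ew)^2/a$. Then their Poisson mixtures are within total variation distance $2^{-d}$.*

Part (a) is the Chernoff bound combined with $y\ln(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$.

**Lemma 8.** *If $\xi$ has independent centered coordinates in $[-1,1]$, then $\|\mathbb E[\xi\mid A]\|_2^2\le2\ln(1/\mathbb P(A))$ for every event $A$ of positive probability.*

This is the standard level-one inequality. With $z=\mathbb E[\xi\mid A]$, Jensen's inequality and Hoeffding's lemma give $\mathbb P(A)e^{\|z\|^2}\le\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}$.

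## Appendix B. Proofs of the Main Theorems

### A. Proof of Theorems 1 and 4

For $n<8$ a constant estimator suffices. For $R_U$, the estimator generates its own samples from $U$ in each pass, and the analysis below is unchanged.

*Memory.* There are $J+2$ levels. Each stores $k$ symbols, $O(k)$ counters and a running sum. By Lemma 1, all stored values have $O(\ln^2(nS))$ binary digits before the point. Keeping $O(\ln(nS))$ digits after the point makes the total rounding error at most $1/(nS)$. The memory used is $O(k\ln^2(nS))$, which is at most $B$ for large $C_0$.

Put $k_*=S\wedge rk$. For large $C$ we have $k\ge\ln^3(nS)$ and $k_*\ge B_*^{3/5}$. Consequently
$$K\vee C_*^K\lesssim k_*^{1/3}. \tag{2}$$

*Mean and variance.* We analyze the unclipped estimator on an infinite stream. Clipping can only reduce the error. The slots overflow with probability at most $(r\wedge S)e^{-n/6}$.

The expectations of the levels telescope, so the estimator has mean $\sum_i\mathbb E\hat\phi_i$.

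Write the value of an epoch as $\sum_iD_i$ plus a subsampling error. The $D_i$ are independent, so the first part has variance at most $\sum_i\mathbb ED_i^2$. Given the stream and the slots, the subsampling errors are centered and independent across epochs and passes. Each has second moment at most $(S/k)\sum_i\mathbb ED_i^2$. Epochs of one level are independent within a pass. After averaging over passes, a level with $E$ epochs therefore has variance at most
$$\frac{2S}{k_*E}\sum_i\mathbb ED_i^2 . \tag{3}$$
We combine the levels by adding their standard deviations.

*The $L_1$ distance.* We may assume $S\le nK$, since otherwise the claim is trivial. Then $n\gtrsim K$, and overflow contributes $O(S/(nK))$.

For a group $\mathcal E$ of $m$ slots,
$$\mathbb E\big(\phi_i(\mathcal E)-|p_i-q_i|\big)^2\le(p_i+q_i)/m .$$
Also $|p_i-q_i|^2\le p_i+q_i$. Hence $\sum_i\mathbb ED_i^2\lesssim2^{-j}$ at every level $j\le J$. At level $J+1$, Lemma 1 gives
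$$\sum_i\mathbb ED_i^2\lesssim C_*^K(1/n+S/n^2)\lesssim KC_*^K/n .$$
If $S>k$, then $\ln^2n\le k_*^{2/3}$. By (2) and (3), the variance is at most a constant times
$$\frac{S}{k_*}\cdot\frac{\ln^2n+KC_*^K}{n}\lesssim\frac{S}{nk_*^{1/3}}\lesssim\frac S{nK}.$$
If $S\le k$, the variance is $O(KC_*^K/n)$, which is again $O(S/(nK))$.

By Lemma 1 and Cauchy–Schwarz, the bias is $O\big(\sqrt{S/(nK)}+S/(nK)\big)$. Since $K\asymp\ln B_*$, Theorem 1 follows.

*The entropy.* For $Y\sim\mathsf{Poi}_\lambda$,
$$\mathbb E(Y\ln Y-\lambda\ln\lambda)^2\lesssim\lambda\ln^2(e+\lambda).$$
For $\lambda\le1$ this follows from $\mathbb EY^4\lesssim\lambda$. For $\lambda\ge1$ it follows from
$$0\le Y\ln Y-\lambda\ln\lambda-(Y-\lambda)(1+\ln\lambda)\le(Y-\lambda)^2/\lambda .$$
So a group of $m$ slots has $\mathbb E(\phi_i(\mathcal E)-\phi(p_i))^2\lesssim p_i\ln^2(em)/m$. Also $\phi(p_i)^2\lesssim p_i$.

Thus $\sum_i\mathbb ED_i^2$ is $O(2^{-j}\ln^2n)$ at level $j\le J$. By Lemma 1 it is $O(\ln^2(nS)/n+SC_*^K/n^2)$ at level $J+1$. Here $k_*=k<S$, so (2) and (3) bound the variance by a constant times
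$$\frac{S\ln^4(nS)}{kn}+\frac{S^2C_*^K}{kn^2}\lesssim\frac{S\ln^6(nS)}{nB}+\frac{S^2}{n^2K^2}.$$
The bias is $O(S/(nK))$, and overflow contributes at most $e^{-n/6}\ln^2S$. This proves Theorem 4. ∎

### B. Proof of Theorem 2

We begin with reductions that also serve for Theorem 5.

We bound average error probabilities under explicit priors, so the estimator's random tape may be fixed. For $R_L$, take $Q=U$ and regard its samples as part of the tape. Adding a counter that stops at $n$ turns the estimator into an $r$-pass automaton with $W=(n+1)2^B$, so that $\ln W\lesssim B$. This automaton reproduces the estimator whenever at least $n$ arrivals occur.

The usual two-point argument gives a lower bound of order $1/n$ without any memory constraint. For $R_U$, use $(1-t)U+t\delta_1$ with $t$ near $1/2$. For $R_H$, use $(t,1-t,0,\dots,0)$ with $t$ near $1/4$. We may therefore assume that $S$ exceeds any fixed constant.

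Let $L=\lceil\ln B_*\rceil+L_0$, with the constant $L_0$ large enough that the distance in Lemma 3 is at most $1/20$. Observations can be ignored, so we may increase $n$ to ensure $n\ge S/L$. This preserves $\ln W\lesssim B$.

Now set $\lambda=2n/S$. Draw all the rates from the priors given by Lemmas 3 and 4(a). Put
$$z=\frac1{2n}\sum_i\lambda_i,\qquad p_i=\frac{\lambda_i}{2nz},\qquad F=\frac1{2n}\sum_i|\lambda_i-\lambda| .$$
(If $z=0$, define $P$ arbitrarily.) Then $\mathbb Ez=1$ and $\big|\|P-U\|_1-F\big|\le|z-1|$.

The means of $F$ under the two priors differ by at least $\gamma=c_1/\sqrt{\lambda L}$, for a universal $c_1>0$. The standard deviations of $F$ and $z$ are $O(L^{3/2}/\sqrt{S\lambda})=O(\gamma L^2/\sqrt S)$, and $L\lesssim\ln S$. So for large $S$, with probability at least $19/20$ under either prior, two things hold: $\|P-U\|_1$ is within $\gamma/4$ of the corresponding mean of $F$, and at least $n$ arrivals occur.

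Threshold the output midway between the two means. The two error probabilities of this test sum to at least $19/20$. Hence the estimation error is at least $\gamma/4$ with average probability at least $2/5$. Finally, $\gamma^2\asymp S/(nL)$. ∎

### C. Proof of Theorem 5

*First bound.* Make the same reductions. For $n>S^2$ the bound $1/n$ suffices, so assume $S/L\le n\le S^2$.

Take $\lambda=1/L$. Draw $S-1$ rates from the priors given by Lemmas 3 and 4(b), and give the last symbol rate $2n-(S-1)\lambda$. Define $z$ and $P$ as above, and put
$$F=-\sum_i\frac{\lambda_i}{2n}\ln\frac{\lambda_i}{2n}=zH(P)-z\ln z .$$
The priors have equal means, so the means of $F$ differ by at least $\gamma=c_2S/(nL)$.

The priors have fourth moments $O(L^4)$. Therefore the standard deviations of $F$ and $z\ln S$ are $O(\sqrt S\,L^2\ln S/n)$, which is $o(\gamma)$ as $S\to\infty$. Also $|F-H(P)|\lesssim|z-1|\ln S$ when $|z-1|\le1/2$. The preceding test shows that the error is at least $\gamma/4$ with average probability at least $2/5$.

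*Second bound.* For $n<S$ it follows from the first, because $\ln^2B\lesssim B$. For $n\ge S$, use the model of Lemma 5 with $T=\lceil4n/S\rceil$. The number of arrivals by time $T$ is Poisson with mean at least $2n$.

Let $\mathcal I(v)$ be the Fisher information in that lemma. The laws of $(\theta,M_T)$ at $v_0=1/4$ and $v_1=v_0+\delta$ are within total variation distance
$$\frac12\int_{v_0}^{v_1}\sqrt{\mathcal I(v)}\,dv\lesssim\delta\sqrt{TB}.$$
Choose $\delta=c_3/\sqrt{TB}\le1/4$ so that this distance is at most $1/20$.

Let $P_{\theta,v}$ be the normalized vector of rates, and let $a$ be its mass on $\{i:\theta_i=1\}$. Differentiation gives
$$\frac{d}{dv}H(P_{\theta,v})=-\frac{2a(1-a)}{1-v^2}\ln\frac{1+v}{1-v}.$$
When $|\sum_i\theta_i|\le S/2$, this is bounded away from zero, so the two entropies differ by at least $c_4\delta$. For large $S$, with probability at least $19/20$, this condition holds and at least $n$ arrivals occur.

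Consider the test that sees $\theta$ and the output and chooses the nearer entropy. As before, it shows that the error is at least $c_4\delta/2$ with average probability at least $2/5$. Since $\delta^2\asymp S/(nB)$, the proof is complete. ∎

## Appendix C. Proofs of the Main Lemmas

### A. Proof of Lemma 1

Let $A^2=C_1K$, where $C_1\ge48$ is chosen below. For independent $Y,Y'\sim\mathsf{Poi}_\lambda$, put
$$I=[a,b]=\big[(\sqrt{Y'}-A)_+^2,\ (\sqrt{Y'}+A)^2\big].$$
By Lemma 7(a), $\mathbb P(\lambda\notin I)\le2e^{-A^2}$. Moreover $A\sqrt b\le|I|\le4A\sqrt b$. For $x\in I$,
$$(x-a)(b-x)\le x(\sqrt b-\sqrt a)^2\le4A^2x,\qquad|I|\le4A(\sqrt x+2A). \tag{4}$$

Define $G_j$ by
$$e^{-az}(1+z)^Y=\sum_{j\ge0}G_j\frac{(|I|z)^j}{j!}.$$
Then $\mathbb E[G_j\mid Y']=((\lambda-a)/|I|)^j$.

Apply Cauchy's estimate on the circle $|z|=\rho=K/|I|$, using $|1+z|\le e^{\mathrm{Re}\,z+|z|^2/2}$. With $\zeta=|\sqrt Y-\sqrt{Y'}|$, we get
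$$G:=\max_{j\le K}|G_j|\le\exp\big(\rho|Y-a|+\rho^2Y/2\big)\le\exp\big(3K+3\zeta^2/C_1\big).$$
The last step uses $|Y-a|\le|I|+2\zeta\sqrt{Y'}+\zeta^2$ and $Y\le2Y'+2\zeta^2$. Lemma 7(a) now gives $(\mathbb EG^4)^{1/4}\le2e^{3K}$.

*(a)* Form intervals $I_1,I_2$ from $Y_1',Y_2'$. Let $\tau$ have the Jackson density on $[-\pi,\pi]$. This is an even trigonometric polynomial of degree at most $K$ with $\mathbb E\tau^2\lesssim K^{-2}$ [16, Ch. 7].

For $x=a+|I|(1-\cos\vartheta)/2$, define $\tilde x$ by replacing $\vartheta$ with $\vartheta+\tau$. Then
$$\mathbb E_\tau|\tilde x-x|\lesssim\frac{\sqrt{(x-a)(b-x)}}{K}+\frac{|I|}{K^2}.$$
Perturb the two coordinates independently. The function $R(x,y)=\mathbb E_\tau|\tilde x-\tilde y|$ is a polynomial of degree at most $K$ in each variable. By (4), on $I_1\times I_2$ it is within $O(\sqrt{(x+y)/K}+1/K)$ of $|x-y|$, with a constant depending on $C_1$.

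On that rectangle, $R-|Y_1'-Y_2'|$ is bounded by $|I_1|+|I_2|$. Expand it in the normalized variables, replace their powers by the corresponding $G_j$, and add back $|Y_1'-Y_2'|$. This defines $\ell_K$, and $\mathbb E[\ell_K\mid Y_1',Y_2']=R(\lambda_1,\lambda_2)$.

Lemma 6(b), applied in each variable, and Hölder's inequality give
$$\Big(\mathbb E(\ell_K-|\lambda_1-\lambda_2|)^2\Big)^{1/2}\le A^2C_2^K(\sqrt\lambda+1),$$
where $C_2$ does not depend on $C_1$. By Cauchy–Schwarz, the event $(\lambda_1,\lambda_2)\notin I_1\times I_2$ contributes at most $2e^{-A^2/2}A^2C_2^K(\sqrt\lambda+1)$ to the bias. For large $C_1$ this is $O((\sqrt\lambda+1)/K)$. This proves (a).

*(b)* Let $t(x)=x\ln b+x-b$ and $f(x)=x\ln x-t(x)$. Then $0\le f(x)\le(x-b)^2/b$, so $f\le16A^2$ on $I$.

Let $R$ be the best approximation to $f$ on $I$ from $\mathsf{poly}_K$. By Lemma 6(c) and (4), $|R-f|\lesssim A^2/K^2$ on $I$. Also $|R|\le32A^2$ there. Form its conditionally unbiased estimate $\hat R$ from the $G_j$, and set $e_K=t(Y)+\hat R$. Then
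$$e_K-\lambda\ln\lambda=(Y-\lambda)(1+\ln b)+\big(\hat R-f(\lambda)\big).$$

The first term is centered and has second moment $O(\lambda\ln^2(\lambda+K))$. With $\zeta'=|\sqrt{Y'}-\sqrt\lambda|$, we have $f(\lambda)\le(\zeta'+A)^2(2+\zeta')^2$. So the second term has $L_2$ norm at most $A^2C_2^K$, after enlarging $C_2$. Its conditional mean is $O(A^2/K^2)$ when $\lambda\in I$. The event $\lambda\notin I$ is handled as in (a).

The final assertion of the lemma follows from $|G_j|\le(Y+a)^j$. ∎

### B. Proof of Lemma 2

Discard the symbols of rate zero, and first consider one pass. Let $\tilde N_i(t)=N_i(t)-\lambda_it$. Define
$$\varepsilon_{i,t}(x)=\mathbb E\,\nabla h_i\big(x+N_i(1)-N_i(t)\big),\qquad\bar\varepsilon_{i,t}(m)=\mathbb E\big[\varepsilon_{i,t}(N_i(t))\mid M_t=m\big],$$
with $\bar\varepsilon_{i,t}=0$ on states of probability zero.

Poisson summation by parts gives
$$\mathbb E\,\varepsilon_{i,t}(N_i(t))=\mathbb E\,\nabla h_i(N_i)=\lambda_i^{-1}\mathbb E[(N_i-\lambda_i)h_i(N_i)]=0 .$$
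For fixed $t$, the variables $\sqrt{\lambda_i}\,\varepsilon_{i,t}(N_i(t))$ are thus independent, centered and bounded by one. Lemma 8 yields
$$V_t(m):=\sum_i\lambda_i\bar\varepsilon_{i,t}(m)^2\le2\ln\frac1{\mathbb P(M_t=m)}. \tag{5}$$

The state process is a Markov chain. For a function $f$ of the final state, let $f_t(m)$ be its expected value when the chain is in state $m$ at time $t$. Put $u_{i,t}(m)=f_t(m\cdot i)-f_t(m)$. Itô's formula for jump processes [18] gives
$$f(M_1)=\mathbb Ef(M_1)+\sum_i\int_0^1u_{i,t}(M_{t-})\,d\tilde N_i(t),$$
$$\Xi=\sum_i\int_0^1\varepsilon_{i,t}(N_i(t-))\,d\tilde N_i(t).$$
The first integrand depends on the past only through the current state. Therefore, if we set
$$\bar\Xi=\sum_i\int_0^1\bar\varepsilon_{i,t}(M_{t-})\,d\tilde N_i(t),$$
the isometry for these integrals gives
$$\mathbb E[f(M_1)\Xi]=\int_0^1\sum_i\lambda_i\,\mathbb E\big[u_{i,t}(M_t)\,\bar\varepsilon_{i,t}(M_t)\big]\,dt=\mathbb E[f(M_1)\bar\Xi].$$
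Since $f$ is arbitrary,
$$\mathbb E[\Xi\mid M_1]=\mathbb E[\bar\Xi\mid M_1]. \tag{6}$$

Let $V=\int_0^1V_t(M_t)\,dt$. By (5), $\mathbb E\bar\Xi^2=\mathbb EV\le2\ln W$. Together with (6), this proves (a).

For (b), Jensen's inequality and (5) give $\mathbb Ee^{V/2}\le W$. We have $|\bar\varepsilon_{i,t}|\le1$, and $e^x-1-x\le x^2$ on $[-1,1]$. The exponential martingale of the Poisson processes therefore gives $\mathbb Ee^{\pm\bar\Xi/2-V/4}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\pm\bar\Xi/4}\le W^{1/4}$. Jensen's inequality and (6) then imply
$$\big|\mathbb E[\Xi\mid M_1=m]\big|\le\ln W+4\ln\frac1{\mathbb P(M_1=m)}. \tag{7}$$

Now let $\mathbf M$ list the final states of the $r$ passes, and fix a value $\mathbf m$. Run all the passes simultaneously, starting each from the state that $\mathbf m$ prescribes. This is a one-pass automaton with $W^r$ states. By induction over the passes, it ends in $\mathbf m$ exactly when $\mathbf M=\mathbf m$. So (7) gives
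$$\big|\mathbb E[\Xi\mid\mathbf M=\mathbf m]\big|\le r\ln W+4\ln\frac1{\mathbb P(\mathbf M=\mathbf m)}.$$
The entropy of $\mathbf M$ is at most $r\ln W$, so the average over $\mathbf m$ is at most $5r\ln W$. The final state is a function of $\mathbf M$, and (b) follows. ∎

### C. Proof of Lemma 3

We split the difference of the Poisson mixtures into pieces to which Lemma 2 applies. We then add to both priors a common component that carries these pieces.

*Step 1: the mixture at twice the rate.* Put
$$\nu=\int\mathsf{Poi}_{2u}\,\sigma(du),\qquad\omega(z)=1+\frac{|z-2\lambda|}{\sqrt\lambda},\qquad\Delta=\sum_z\omega(z)^8|\nu(z)| .$$
The interval $2\mathcal J$ has center $a$ and half-width $w$ with $w^2/a\le8L$. Since $32e^2<256$, Lemma 7(b) applies to the normalized positive and negative parts of $\sigma$. It gives $\|\nu\|\le2^{-256L}$.

For $u\in\mathcal J$, the assumption $\lambda\ge1/L$ gives $|u-\lambda|\le3L^{3/2}\sqrt\lambda$. If $Y\sim\mathsf{Poi}_{2u}$, then $Y-2u$ has $L_{16}$ norm $O(\sqrt u+1)=O(L\sqrt\lambda)$. Hence $\mathbb E\,\omega(Y)^{16}\lesssim L^{24}$. By Cauchy–Schwarz,
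$$\Delta\lesssim L^{12}2^{-128L}\lesssim e^{-L}. \tag{8}$$

*Step 2: second differences.* The measure $\nu$ has zero mass and zero first moment. We may therefore define
$$c(y)=\sum_z(y-z)_+\,\nu(z)=\sum_z(z-y)_+\,\nu(z),$$
and then $\nu=\sum_{y\ge1}c(y)(\delta_{y+1}-2\delta_y+\delta_{y-1})$.

Use the first formula for $y<2\lambda$ and the second otherwise. A given $z$ then contributes only to integers $y\neq z$ between $2\lambda$ and $z$. There are at most $|z-2\lambda|$ of these. Each satisfies $|z-y|\le|z-2\lambda|$ and $\omega(y)\le\omega(z)$. Also $\lambda/y\le\omega(y)^2$ for all $y\ge1$, because $\omega(y)^2\ge\lambda$ when $y<\lambda$. Consequently
$$\sum_{y\ge1}\frac{|c(y)|}{y}\,\omega(y)^4\le\Delta. \tag{9}$$

Let $\beta_z$ be the binomial law with parameters $z$ and $1/2$. Fix $y\ge1$, and write $\pi=\mathsf{Poi}_{y/2}$, extended by zero to the negative integers. For $x\ge0$ define
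$$h_y(x)=\frac{\beta_{y+1}(x)-2\beta_y(x)+\beta_{y-1}(x)}{\pi(x)}.$$
Under $\pi$, this function is orthogonal to $1$ and to $x$. Thinning each count by one half gives
$$\int\mathsf{Poi}_u\,\sigma(du)=\sum_z\nu(z)\beta_z=\sum_{y\ge1}c(y)\,h_y\,\mathsf{Poi}_{y/2}. \tag{10}$$
The series converge absolutely, because $|\nu|$ has moments of all orders.

Since $\beta_z(x)=\pi(x)\pi(z-x)/\mathsf{Poi}_y(z)$, we have, with $j=y-x$,
$$h_y(x)=\frac{\pi(j-1)-2\pi(j)+(1+1/y)\,\pi(j+1)}{\mathsf{Poi}_y(y)} .$$
For $l\le3$, Fourier inversion gives
$$\sup|\nabla^l\pi|\le\int_{-\pi}^{\pi}|t|^le^{-y(1-\cos t)/2}\,dt\lesssim y^{-(l+1)/2}.$$
Stirling's formula gives $\mathsf{Poi}_y(y)\gtrsim y^{-1/2}$. Therefore
$$\sup_x|\nabla h_y(x)|\lesssim y^{-3/2}. \tag{11}$$

*Step 3: the priors.* Let $w_y=|c(y)|/(4y\Delta)$, and set
$$\mu_0=\tfrac14\sigma_-+\sum_{y\ge1}w_y\delta_{y/2}+w_0\delta_{u_0},\qquad\mu_1=\mu_0+\tfrac14\sigma .$$
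Here $w_0$ makes the total mass one, and $u_0$ makes the mean $\lambda$. By (9), $\sum_{y\ge1}w_y\omega(y)^4\le1/4$, so $w_0\ge1/2$.

Write $\psi=\lambda\wedge\sqrt\lambda$. For $y\ge1$ we have $|y/2-\lambda|\le\psi\,\omega(y)^2$. If $\lambda\ge1/4$, this follows from $\sqrt\lambda\le2\psi$. Otherwise it follows from $|y-2\lambda|\ge1/2$.

The first two components of $\mu_0$ thus contribute at most $\psi/2$ to $\int|u-\lambda|\,d\mu_0$. Hence $|u_0-\lambda|\le\psi$, and in particular $u_0\ge0$. The fourth central moments are $O(L^6\lambda^2)$ by Step 1 and (9).

*Step 4: interpolation.* Fix a set $\mathcal A$ of final states. Let $F(s)$ be its probability when the random rates are i.i.d. from $\mu_s=\mu_0+s\sigma/4$.

Given the counts, the arrival times are independent and uniform, whatever the rates are. So $F(s)$ is the integral of a fixed bounded function of the counts against a product of Poisson mixtures.

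Every $\mu_s$ contains the component $\sum_{y\geq1}w_y\delta_{y/2}$. Give symbol $i$ the label $y_i=y$ if its rate is drawn from the $y$th term of this component, and the label $0$ otherwise. Differentiating the product measure and using (10),
$$F'(s)=\mathbb E\Big[\mathbf 1\{M\in\mathcal A\}\sum_{i:\,y_i\ge1}\frac{c(y_i)}{4w_{y_i}}\,h_{y_i}(N_i)\Big].$$
We have $|c(y)|/(4w_y)=y\Delta$. Condition on all the labels and rates. By (11), the summands divided by a constant multiple of $\Delta$ satisfy the hypotheses of Lemma 2. Hence $|F'(s)|\lesssim\Delta\,r\ln W$.

Changing one factor of the product measure at a time also gives $|F(1)-F(0)|\le S\|\nu\|\le S\Delta$. Both bounds and (8) prove the lemma. ∎

### D. Proof of Lemma 4

*(a)* Write $\mathcal J=[\alpha,\beta]$. Then $\lambda-\alpha\ge\lambda\wedge\sqrt{\lambda L}$ and $\beta-\lambda\ge L\vee\sqrt{\lambda L}$.

Let $g=2^{-12}\sqrt{\lambda/L}$, which is at most half of each of these two distances. For $|u-\lambda|\le g$ we have $(u-\alpha)(\beta-u)\ge\lambda L/4$. By Bernstein's inequality, every $R\in\mathsf{poly}_{256L}$ oscillates by at most $\frac14\sup_{\mathcal J}|R|$ on $[\lambda-g,\lambda+g]$.

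Put $\mathcal J_0=\mathcal J\setminus(\lambda-g,\lambda+g)$. It follows that $\sup_{\mathcal J}|R|\le2\sup_{\mathcal J_0}|R|$, and so
$$|R(\lambda+g)-R(\lambda-g)|\le\tfrac12\sup_{\mathcal J_0}|R| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $\mathcal J_0$ with $\|\tau\|\le1/2$ such that $\tau'=\delta_{\lambda+g}-\delta_{\lambda-g}-\tau$ annihilates $\mathsf{poly}_{256L}$. Define
$$\sigma(du)=\frac{g}{5(u-\lambda)}\,\tau'(du)+c_0\,\delta_\lambda(du),$$
where $c_0$ makes the total mass zero. Then (1) holds, and
$$\int|u-\lambda|\,d\sigma=\frac g5\int\mathrm{sign}(u-\lambda)\,d\tau'\ge\frac{3g}{10}.$$

*(b)* Here $[0,L]\subset\mathcal J$. Let $g=\eta/L$ for a small constant $\eta$. For $R\in\mathsf{poly}_{257L}$, Markov's inequality gives $\sup|R'|\lesssim L\sup|R|$ on $[0,L]$. As in (a), it follows that
$$|R(2g)-R(g)|\lesssim\eta\sup_{[g,L]}|R| .$$
So some $\tau$ on $[g,L]$ with $\|\tau\|\lesssim\eta$ makes $\tau'=\delta_{2g}-\delta_g-\tau$ annihilate $\mathsf{poly}_{257L}$.

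For $u=L\sin^2\vartheta$, put
$$\chi(u)=\left(\frac{\sin L\vartheta}{L\sin\vartheta}\right)^2 .$$
This is a polynomial in $u$ of degree $L-1$. It satisfies $\chi(0)=1$ and $0\le\chi(u)\le1\wedge(Lu)^{-1}$ on $[0,L]$. Markov's inequality gives $\chi(2g)\ge1-4\eta$. Define
$$\sigma(du)=\frac{g\,\chi(u)}{12u}\,\tau'(du)+c_0\,\delta_0(du),$$
again with total mass zero. For small $\eta$ we have $\|\sigma\|\le1/2$ and $\int u\,d|\sigma|\le g/4$, so (1) holds.

On $[g,L]$ we have $0\le\chi(u)\ln(u/g)\le1+\ln(1/\eta)$. Since $\int u\,d\sigma=0$,
$$\int u\ln u\,d\sigma=\frac g{12}\int\chi(u)\ln\frac ug\,d\tau'\ge\frac g{12}\Big[(1-4\eta)\ln2-O\big(\eta\ln(e/\eta)\big)\Big].$$
This is at least $g/24$ for small $\eta$. ∎

### E. Proof of Lemma 5

Given $\theta$, the states at integer times form a Markov chain. The law of $\theta$ does not depend on $v$. By the chain rule, the Fisher information equals
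$$\sum_{j=1}^T\mathbb E\Big(\mathbb E\Big[\sum_i\theta_i\frac{N_i-\lambda_i}{\lambda_i}\;\Big|\;\theta,M_{j-1},M_j\Big]\Big)^2,$$
where in the $j$th term $N_i$ counts the arrivals of $i$ in $(j-1,j]$. We show that each term is $O(\ln W)$.

Write $\theta_i(x-\lambda_i)/\lambda_i=a_i(x)+h_i(x)$, where
$$a_i(x)=\theta_i\,\frac{\mathbf 1\{x=1\}-\mathbf 1\{x=0\}}{\mathsf{Poi}_{\lambda_i}(x)} .$$
Under $\mathsf{Poi}_{\lambda_i}$, both $\theta_i(x-\lambda_i)/\lambda_i$ and $a_i$ have mean zero and covariance $\theta_i$ with $x$. So $h_i$ is orthogonal to $1$ and $x$. Its increments are bounded, since $\lambda_i\in[1/2,3/2]$. Lemma 2(a), applied given $(\theta,M_{j-1})$, bounds the contribution of $\sum_ih_i(N_i)$ by $O(\ln W)$.

It remains to treat $\sum_ia_i(N_i)$. Given $\theta$ and all the arrivals, mark the symbols independently, with probabilities
$$\frac{\mathbf 1\{N_i\le1\}}{5\,\mathsf{Poi}_{\lambda_i}(N_i)}\le1 .$$
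Let $I$ be the marked set, and put $y=(2N_i-1)_{i\in I}$. Averaging over the marks turns $\langle\theta_I,y\rangle$ into $\frac15\sum_ia_i(N_i)$.

For $x\in\{0,1\}$ we have $\mathbb P(i\in I,\ N_i=x\mid\theta)=1/5$. So for a marked symbol, $\theta_i$ and $y_i$ are independent uniform signs, and the arrival time, if there is one, is uniform.

Let $\mathcal G$ record $I$, together with $\theta_i$ and the arrivals in $(j-1,j]$ of every unmarked symbol $i$. Given $\mathcal G$, the pair $(\theta_I,M_{j-1})$ is independent of the marked arrivals in $(j-1,j]$, and $\theta_I$ is uniform.

Work conditionally on $\mathcal G$. For each state $m$, let $M^{(m)}$ be the state reached at time $j$ from state $m$ at time $j-1$. Put
$$z_m=\mathbb E[y\mid M^{(m)}],\qquad\Sigma_m=\mathbb E[z_mz_m^{\mathsf T}] .$$
By Jensen's inequality, the eigenvalues of $\Sigma_m$ lie in $[0,1]$. By Lemma 8, $\operatorname{tr}\Sigma_m\le2\ln W$. The independence just noted gives
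$$\mathbb E\big(\mathbb E[\langle\theta_I,y\rangle\mid\theta,M_{j-1},M_j]\big)^2=\mathbb E\big[\theta_I^{\mathsf T}\Sigma_{M_{j-1}}\theta_I\big]\le\mathbb E\max_m\theta_I^{\mathsf T}\Sigma_m\theta_I .$$

For an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{\theta_I^{\mathsf T}\Sigma_m\theta_I/4}=\mathbb Ee^{\langle\theta_I,\Sigma_m^{1/2}Z\rangle/\sqrt2}\le\mathbb Ee^{Z^{\mathsf T}\Sigma_mZ/4}\le e^{\operatorname{tr}\Sigma_m/2}\le W .$$
Summing over the $W$ states and applying Jensen's inequality bounds the expected maximum by $8\ln W$.

Dropping $\mathcal G$ from the inner conditioning can only reduce the second moment. The contribution of $\sum_ia_i(N_i)$ is therefore at most $200\ln W$. ∎
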